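# Distributed Average Tracking without Clock Synchronization: Self-timed Boundary Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether continuous edge-based algorithms for distributed average tracking need synchronized clocks. The signals come from a stabilizable linear system with bounded unknown inputs, the graph is undirected and connected, and neighbors measure relative states exactly but exchange nothing else. First, consider any locally Lipschitz memoryless coupling that acts along the relative measurement, with a magnitude nondecreasing in the size of that measurement and in local time. Under any nonzero clock offset, some inputs make the tracking error nonintegrable and, unless the system matrix is Hurwitz, some prevent it from tending to zero. For two integrators, a stabilizing linear local feedback does not restore convergence. Next, each end of each edge is given one scalar state, a clock that slows down when the edge is loaded. For equal nominal clock rates and sufficiently large static coupling strengths, the total imbalance of the couplings is then bounded by a multiple of the initial offsets. With adaptive strengths and a local feedback, the average is tracked exactly for every neutrally stable system, from arbitrary initial states and without global information. An exactly solvable example illustrates the results.

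## 1 Introduction

In distributed average tracking, each agent of a network holds a time-varying signal and must estimate the average of all the signals. The problem arises in sensor fusion and in formation control. Linear algorithms were proposed in [2], [3] and are surveyed in [4]. They leave a residual error for general signals. Signum couplings give exact tracking for signals with bounded derivatives [5] and can be made robust to initialization [6], but they chatter. Higher-order sliding modes reduce chattering when higher derivatives of the signals are bounded [7].

When only the inputs of the signals are bounded, continuous algorithms obtain exactness from a coupling that steepens with time. Zhao, Liu, Li and Duan [1] use a shrinking boundary layer for signals with general linear dynamics. The average is preserved when the two ends of each edge apply opposite couplings, so their algorithms first run a clock synchronization protocol. Their adaptive algorithm also needs equal initial gains at the two ends, and it guarantees a bounded error. Edge-wise funnel coupling likewise assumes the same funnel at both ends, arranged by a handshake [8]. It is known that couplings without this symmetry can alter the collective motion [9], [10]. Those results do not say whether a better choice of coupling could tolerate clock offsets, or whether symmetry can be recovered without messages.

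This paper addresses both questions on undirected connected graphs, and makes three contributions.

First, reshaping the boundary layer cannot replace synchronization. Under any nonzero offset, every monotone memoryless coupling, as defined in Section 3, has a nonintegrable error for some inputs, and it loses exactness if the system matrix is not Hurwitz (Theorem 1). For two integrators, exactness is lost even with the local feedback normally used to remove initialization errors (Theorem 2).

Second, the boundary layer can correct its own timing. If each end of an edge slows its clock in proportion to its own boundary-layer term, every imbalance reduces the offset by a proportional amount (Lemma 2). With static strengths, the error is then integrable for Hurwitz systems and explicitly bounded for neutrally stable ones (Theorem 3).

Third, for neutrally stable systems, an adaptive version tracks the average exactly with bounded controls, even if the signals are unbounded (Theorem 4). To my knowledge, it is the first continuous algorithm to do so for merely bounded inputs without a common time origin, matched initial values, exchanged gains or global parameters. The positive results assume exact measurements and equal nominal clock rates.

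*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\otimes$ is the Kronecker product, and $[a]_+=\max\{a,0\}$. A symbol without its agent index denotes the stacked vector, and a bar denotes the average over the agents. Let $M=I_N-\mathbf 1\mathbf 1^T/N$. A matrix $A$ is *neutrally stable* if $M_A=\sup_{t\ge0}\|e^{At}\|<\infty$. This includes single integrators, harmonic oscillators and Hurwitz matrices. The positive constants $c$ and $C$ do not depend on time and may change from line to line.

## 2 Preliminaries

### 2.1 Graph theory

The graph $\mathcal G$ has $N\ge2$ nodes, edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. The sum $\sum_{\mathcal E}$ counts each edge $\{i,j\}$ once.

**Assumption 1.** $\mathcal G$ is connected and undirected.

Let $\lambda_2$ be the smallest positive eigenvalue of the Laplacian. For vectors with $\sum_i y_i=0$,

$$\lambda_2\sum_i\|y_i\|^2\le\sum_{\mathcal E}\|y_i-y_j\|^2,\qquad \sum_i\|y_i\|\le\frac N2\sum_{\mathcal E}\|y_i-y_j\|.\tag{1}$$

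The first inequality is standard. For the second, write $\sum_i\|y_i\|\le\frac1N\sum_{i,k}\|y_i-y_k\|$ and route each pair along a spanning tree. Each tree edge is used by at most $N^2/2$ ordered pairs.

### 2.2 Signals and edge-based algorithms

As in [1], agent $i$ knows the state $r_i\in R^n$, but not the input $f_i\in R^p$, of

$$\dot r_i=Ar_i+Bf_i .\tag{2}$$

Given $f_0>0$, the signals are *admissible* if each $f_i$ is continuous and $\|f_i(t)\|\le f_0$.

**Assumption 2.** The pair $(A,B)$ is stabilizable, and $B$ has full column rank.

Fix $Q>0$, let $P>0$ solve $PA+A^TP-PBB^TP+Q=0$, and put

$$K=-B^TP,\qquad G=-KB>0,\qquad \gamma=\lambda_{\min}(Q)/\lambda_{\max}(P).\tag{3}$$

Then $A+BK$ is Hurwitz. Agent $i$ measures $\omega_{ij}=K(x_i-x_j)$ for $j\in\mathcal N_i$ and runs

$$\dot s_i=As_i+Bu_i,\qquad u_i=Fs_i+\sum_{j\in\mathcal N_i}v_{ij},\qquad x_i=s_i+r_i,\tag{4}$$

where $v_{ij}$ is the edge coupling and $F$ is a local feedback gain. Thus $\dot x_i=Ax_i+B(u_i+f_i)$.

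Define the tracking error $e_i=x_i-\bar r$, the consensus error $\xi_i=x_i-\bar x$, and $\sigma=\sum_i s_i=\sum_i e_i$. Then

$$e_i=\xi_i+\frac{\sigma}{N},\qquad \dot\sigma=(A+BF)\sigma+Bd,\qquad d=\sum_{\mathcal E}(v_{ij}+v_{ji}),\tag{5}$$

and $\|e\|^2=\|\xi\|^2+\|\sigma\|^2/N$. We call $d$ the *imbalance*.

The next lemma records the familiar minimum-phase property of the Riccati gain.

**Lemma 1.** Under Assumption 2, there is a constant $C_0$ such that the following hold for $\dot\zeta=A\zeta+Bg$.

(a) For every continuous $g$,

$$\|\zeta(t)\|\le C_0\Big(\|K\zeta(t)\|+e^{-\gamma t/2}\|\zeta(0)\|+\int_0^te^{-\gamma(t-t')/2}\|K\zeta(t')\|\,dt'\Big).$$

(b) For every $C^1$ function $y$ with $y(0)=0$, there is a continuous $g$ with $\sup\|g\|\le C_0\sup(\|y\|+\|\dot y\|)$ for which the solution from $\zeta(0)=0$ satisfies $K\zeta=y$.

**Proof.** Put $z=\zeta+BG^{-1}K\zeta$. Then $Kz=0$, that is, $z^TPB=0$. The Riccati equation gives

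$$\frac d{dt}z^TPz=2z^TPA\zeta=-z^TQz-2z^TPABG^{-1}K\zeta .$$

Comparison applied to $(z^TPz)^{1/2}$ yields (a). For (b), use the feedback $g=G^{-1}(KA\zeta-\dot y)$, which gives $K\dot\zeta=\dot y$, and bound $\zeta$ by (a). ∎

## 3 Distributed average tracking with unsynchronized clocks

Let agent $i$ have the local time $t_i=t+\theta_i$, with a constant offset $\theta_i$. A *monotone memoryless coupling* is

$$v_{ij}=H(\|\omega_{ij}\|,t_i)\,\frac{\omega_{ij}}{\|\omega_{ij}\|},\qquad v_{ij}=0\ \text{ if }\omega_{ij}=0,\tag{6}$$

where $H:[0,\infty)\times R\to[0,\infty)$ is continuous, locally Lipschitz in its first argument and nondecreasing in each argument, and $H(0,t)=0$. The static algorithm of [1] has $F=0$ and

$$H(z,t)=c_1z+\frac{c_2z}{z+\varepsilon e^{-\varphi t}} .$$

The class also contains layers that shrink at any other rate, hyperbolic tangents with increasing slope, and increasing linear gains.

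**Theorem 1.** Under Assumptions 1 and 2, let $F=0$ and $s_i(0)=0$, and suppose that the offsets are not all equal. For every coupling (6) and every $f_0>0$, at least one of the following holds.

1. Some admissible signals give $\liminf_{t\to\infty}\|\xi(t)\|>0$.
2. Some admissible signals give $\int_0^\infty\|\sigma\|\,dt=\infty$. Moreover, if $A$ is not Hurwitz, some admissible signals give $\|\sigma(t)\|\to\infty$.

In particular, $e$ is nonintegrable for some admissible signals. If $A$ is not Hurwitz, the algorithm does not track the average exactly.

**Proof.** Let $S$ be the set of agents with the largest offset. After shifting the second argument of $H$, we may assume that $\theta_i=0$ on $S$ and $\theta_j\le-\eta<0$ outside $S$.

*Step 1: prescribing the disagreement.* Put $b=f_0/(2C_0+N)$. Call a $C^1$ function $w$ *feasible* if $w(0)=0$ and

$$0\le w\le b,\qquad |\dot w|\le b,\qquad H(w(t),t)\le b .$$

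Fix a unit vector $a\in R^p$, and take $\zeta$ and $g$ from Lemma 1(b) with $y=wa$. Consider the trajectory $x_i=\zeta$ on $S$ and $x_j=0$ outside $S$. Along it, (6) gives $\|u_i\|\le Nb$ for all $i$. Hence it is the closed-loop solution for $r(0)=0$ and the admissible inputs $f_i=g-u_i$ on $S$ and $f_j=-u_j$ outside $S$.

The imbalance is $d=m_wa$. Since at least one edge leaves $S$,

$$m_w(t)=\sum_{i\in S}\sum_{j\in\mathcal N_i\setminus S}\big[H(w,t)-H(w,t+\theta_j)\big]\ \ge\ H(w,t)-H(w,t-\eta)\ \ge\ 0 .\tag{7}$$

Suppose that some $z_0>0$ satisfies $H(z_0,t)\le b$ for all $t$. Then some feasible $w$ is eventually a positive constant, and statement 1 holds. So assume from now on that, for every $z_0>0$, $H(z_0,t)>b$ for all large $t$.

*Step 2: a pulse with fixed imbalance.* Let $T\ge0$ and let $\epsilon>0$ be small. Choose $z_0\in(0,\epsilon^2]$ with $H(z_0,T)\le\epsilon$, and put $\tilde H(t)=\min\{H(z_0,t),b\}$. Choose $T'>T+\eta$ with $\tilde H(T'-\eta)=b$. On $[T,T']$, solve backward in time

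$$\dot z=-\epsilon\,[\tilde H(t)-H(z,t)]_+,\qquad z(T')=0 .\tag{8}$$

The right side vanishes for $z\ge z_0$, so $0\le z\le z_0$.

We claim that $H(z(t),t)\le b$. If this fails at $t_1$, let $t_2>t_1$ be the first later time at which $H(z(t),t)=b$. Then $z$ is constant on $[t_1,t_2]$, and monotonicity in time gives $H(z(t_1),t_1)\le b$, a contradiction.

It follows that $H(z(t),t)\le\tilde H(t)$ and $H(z(t),t-\eta)\le\tilde H(t-\eta)$. Integrating (8) gives $\int_T^{T'}[\tilde H(t)-H(z,t)]\,dt=z(T)/\epsilon\le\epsilon$. Therefore

$$\int_T^{T'}[H(z,t)-H(z,t-\eta)]\,dt\ \ge\ \int_{T'-\eta}^{T'}\tilde H\,dt-\int_{T-\eta}^{T}\tilde H\,dt-\epsilon\ \ge\ \eta(b-\epsilon)-\epsilon .$$

Multiply $z$ by a $C^1$ cutoff with values in $[0,1]$ that is supported in $(T,T')$, equals $1$ on $[T+\epsilon,T'-\epsilon]$, and has slope at most $2/\epsilon$ in magnitude. The product $w$ satisfies $w\le\epsilon^2$ and $|\dot w|\le(b+2)\epsilon$, and the integral above decreases by at most $2b\epsilon$. Thus, for all sufficiently small $\epsilon$, independently of $T$, the pulse $w$ is feasible and $\int m_w\,dt\ge b\eta/2$.

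*Step 3: infinitely many pulses.* Concatenating such pulses gives a feasible $w$ with $\int_0^\infty m_w\,dt=\infty$. By (5),

$$\sigma(t)-A\int_0^t\sigma\,dt'=Ba\int_0^tm_w\,dt' .$$

If $\sigma$ were integrable, this would force $\|\sigma(t)\|\to\infty$, a contradiction.

Now let $q^*A=\lambda q^*$ with $q\ne0$ and $\operatorname{Re}\lambda\ge0$, and put $\beta=\operatorname{Im}\lambda$. By stabilizability, we can choose $a$ and scale $q$ so that $q^*Ba=1$. The three sets

$$E_\phi=\{t\ge0:\cos(\beta t-\phi)\ge\tfrac12\},\qquad \phi=0,\ \pm2\pi/3,$$

cover $[0,\infty)$, so $\int_{E_\phi}m_w\,dt=\infty$ for one of them. Fix a $C^1$ function $\chi:R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. For small $\epsilon$, the function $\hat w(t)=w(t)\chi(\cos(\beta t-\phi))$ is feasible. The function $m_{\hat w}$ equals $m_w$ on $E_\phi$ and vanishes where the cosine is negative. For the corresponding signals,

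$$|q^*\sigma(t)|\ \ge\ \int_0^te^{(t-t')\operatorname{Re}\lambda}\cos(\beta t'-\phi)\,m_{\hat w}(t')\,dt'\ \ge\ \frac12\int_{E_\phi\cap[0,t]}m_w\,dt'\ \to\ \infty .$$

This proves statement 2. ∎

Errors in $\sigma$ are usually removed by choosing $F$ so that $A+BF$ is Hurwitz [3], [6]. The next theorem shows that this remedy already fails for two integrators.

**Theorem 2.** Let $N=2$, $A=0$, $B=Q=1$, $F=-\mu<0$ and $s_i(0)=0$, and let the two offsets differ by $\eta>0$. For every coupling (6) and every $f_0>0$, there are admissible signals for which either $x_1-x_2$ tends to a nonzero limit, or

$$\limsup_{t\to\infty}|e_1(t)+e_2(t)|\ \ge\ f_0\,\frac{1-e^{-\mu\eta}}{\mu}.\tag{9}$$

**Proof.** Normalize $\theta_1=0$ and $\theta_2=-\eta$, and extend $H$ to be odd in its first argument. Take $r_1=-r_2=\varrho/2$, which is admissible if $\varrho$ is $C^1$ and $|\dot\varrho|\le2f_0$. Put $w=x_1-x_2$ and $g=\dot\varrho+\mu\varrho$. Since $K=-1$, we have $\dot s_2=-\mu s_2+H(w,t-\eta)$ and

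$$\dot w=-\mu w-H(w,t)-H(w,t-\eta)+g,\qquad \dot\sigma=-\mu\sigma-H(w,t)+H(w,t-\eta).$$

Let $(\hat w,\hat\sigma)$ be a solution for another input $\hat g$. Both differences $H(w,\cdot)-H(\hat w,\cdot)$ have the sign of $w-\hat w$ or vanish. Hence $D=|w-\hat w|+|\sigma-\hat\sigma|$ satisfies, almost everywhere,

$$\dot D\le-\mu D+|g-\hat g| .\tag{10}$$

Given $T\ge0$ and $\epsilon\in(0,f_0)$, choose $z_0\in(0,\epsilon]$ with $H(z_0,T)\le\epsilon$. Let $\psi=0$ for $t\le T$, and let $\dot\psi=-\mu\psi+H(z_0,t)$ for $t>T$. Since $H(z_0,\cdot)$ is nonnegative and nondecreasing, variation of constants gives

$$\dot\psi(t)\ge e^{-\mu(t-t')}\dot\psi(t')\ge0,\qquad t\ge t'>T .\tag{11}$$

Suppose that, for some such choice, $\dot\psi<f_0$ for all $t>T$. Take $\varrho=z_0+\psi(t)+\psi(t-\eta)$ for $t\ge T+\eta$, extended affinely to a $C^1$ function on $[0,\infty)$. Then $w\equiv z_0$ is a solution on $[T+\eta,\infty)$, and (10) shows that the actual solution tends to $z_0$.

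Otherwise, for every choice there is a first time $T_1>T$ with $\dot\psi(T_1)=f_0$. On $[T,T_1+\eta]$, put

$$\hat\psi(t)=\int_T^t\min\{\dot\psi,f_0\}\,dt',\qquad \varrho(t)=\hat\psi(t)+\psi(t-\eta).$$

Then $0\le\dot\varrho\le2f_0$ and $g\le H(z_0,t)+H(z_0,t-\eta)$ almost everywhere. The solution that starts from rest at time $T$ therefore satisfies $w\le z_0$, and consequently $s_2(t)\le\psi(t-\eta)+\epsilon\eta$. Since $\sigma=w+2s_2-\varrho$, (11) gives

$$\sigma(T_1+\eta)\le\epsilon(1+2\eta)-\int_{T_1}^{T_1+\eta}\min\{\dot\psi,f_0\}\,dt\le\epsilon(1+2\eta)-f_0\,\frac{1-e^{-\mu\eta}}{\mu}.\tag{12}$$

After time $T_1+\eta$, return $\varrho$ to zero with slope $-2f_0$. Averaging this pulse over a short trailing window makes it $C^1$, preserves the slope bound, and changes $g$ by at most $\epsilon$ in $L^1$.

While $\varrho=0$, (10) shows that $(w,\sigma)$ tends to zero. We may thus apply a sequence of such pulses with $\epsilon\to0$, starting each one at a time when $|w|+|\sigma|\le\epsilon$. By (10), each pulse satisfies (12) up to an additional $2\epsilon$. This proves (9). ∎

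**Remark 1.** When $A$ is Hurwitz, Theorem 1 excludes exponential convergence and every rate $O(t^{-1-\epsilon})$, but it does not exclude slower convergence. The signum coupling of [5] lies outside (6) because it is discontinuous.

## 4 Distributed average tracking with self-timed boundary layers

The signals of Section 3 exploit the same offset infinitely often. We now design clocks whose offset shrinks whenever it causes an imbalance.

Agent $i$ keeps one scalar $\tau_{ij}$ for each neighbor $j$, governed by

$$\dot\tau_{ij}=1-\rho\,\|h_{ij}\|,\qquad h_{ij}=\frac{\omega_{ij}}{\|\omega_{ij}\|+\delta(\tau_{ij})}.\tag{13}$$

Here $0<\rho<1$, and the layer width $\delta$ is a positive, decreasing $C^1$ function. Both are the same for all agents. Agent $i$ has no access to $\tau_{ji}$. Put $\Delta_{ij}=\tau_{ij}-\tau_{ji}$.

**Lemma 2.** For every continuous $\omega_{ij}=-\omega_{ji}$, the clocks (13) satisfy $1-\rho\le\dot\tau_{ij}\le1$ and

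$$|\Delta_{ij}(t)|+\rho\int_0^t\|h_{ij}+h_{ji}\|\,dt'=|\Delta_{ij}(0)| .\tag{14}$$

**Proof.** The rate bounds follow from $\|h_{ij}\|<1$. The vectors $h_{ij}$ and $-h_{ji}$ are positive multiples of $\omega_{ij}$, and the clock that is ahead has the larger multiple. Hence $h_{ij}+h_{ji}=0$ when $\Delta_{ij}=0$, and in general

$$\dot\Delta_{ij}=-\rho\big(\|h_{ij}\|-\|h_{ji}\|\big)=-\rho\operatorname{sgn}(\Delta_{ij})\,\|h_{ij}+h_{ji}\| .$$

Integrating the derivative of $|\Delta_{ij}|$ gives (14). ∎

**Algorithm 1.** The static algorithm is (4) with the following choices.

1. Take $K$ from (3), and set $F=0$.
2. Run (13) with $\delta(\tau)=\varepsilon e^{-\varphi\tau}$, where $\varepsilon,\varphi>0$, from arbitrary initial values.
3. Set $v_{ij}=c_1\omega_{ij}+c_2h_{ij}$, with $c_1\ge1/(2\lambda_2)$ and $c_2\ge Nf_0/2$.

This is the coupling of [1], with (13) in place of the synchronization protocol.

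**Theorem 3.** Under Assumptions 1 and 2, let $D_0=\sum_{\mathcal E}|\Delta_{ij}(0)|$. For all admissible signals and all initial states, Algorithm 1 makes $\xi$ integrable and convergent to zero, and

$$\int_0^\infty\|d\|\,dt\le\frac{c_2D_0}{\rho}.\tag{15}$$

If $A$ is Hurwitz, then $e$ is integrable and tends to zero. If $A$ is neutrally stable, then

$$\limsup_{t\to\infty}\|e_i(t)\|\le\frac{M_A}{N}\Big(\|\sigma(0)\|+\frac{c_2\|B\|D_0}{\rho}\Big).\tag{16}$$

**Proof.** The closed loop is locally Lipschitz with linear growth, so its solutions are unique and global. Put $\ell=\sum_{\mathcal E}\|h_{ij}+h_{ji}\|$. Lemma 2 gives $\int_0^\infty\ell\,dt\le D_0/\rho$. Since $\|d\|\le c_2\ell$, (15) follows.

Consider $V=\sum_i\xi_i^TP\xi_i$, as in [1], and put $y_i=K\xi_i$. Since $\sum_i\xi_i=0$,

$$\dot V\le-\gamma V+\|y\|^2-2c_1\sum_{\mathcal E}\|\omega_{ij}\|^2-2\sum_iy_i^Tf_i-2c_2\sum_{\mathcal E}\big(y_i^Th_{ij}+y_j^Th_{ji}\big).$$

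On each edge,

$$y_i^Th_{ij}+y_j^Th_{ji}=\omega_{ij}^Th_{ij}+y_j^T(h_{ij}+h_{ji})\ge\|\omega_{ij}\|-\delta(\tau_{ij})-\|y\|\,\|h_{ij}+h_{ji}\| .$$

Let $\kappa=\min\{\gamma,\varphi(1-\rho)\}$. By (1), the choice of $c_1$ and $c_2$, and Lemma 2,

$$\dot V\le-\kappa V+Ce^{-\kappa t}+C\ell\sqrt V .$$

Thus $W=(V+e^{-\kappa t})^{1/2}$ satisfies $\dot W\le-\frac\kappa2W+C(e^{-\kappa t/2}+\ell)$. The forcing term is integrable, so $W$ is integrable and tends to zero. The same then holds for $\xi$.

Finally, $\sigma(t)=e^{At}\sigma(0)+\int_0^te^{A(t-t')}Bd(t')\,dt'$. Together with (5) and (15), this gives the two statements about $e$. ∎

**Remark 2.** Synchronizing two copies of a system through a common input is an old idea. It appears in the step-size recovery of adaptive quantizers [11] and in drive-response synchronization [12]. Equation (13) also resembles an automatic gain control loop [13]. The property needed here is the identity (14). It requires no persistent excitation, and it bounds the imbalance even if the clocks never agree.

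**Remark 3.** The algorithm is time-invariant and its initial states are arbitrary, so the agents may be switched on at different times. If rate errors $\nu_{ij}(t)$ are added to (13), the same proof gives (14) as an inequality, with the extra term $\int_0^t|\nu_{ij}-\nu_{ji}|\,dt'$ on the right. The long-run average imbalance is then at most proportional to the rate mismatch. Exact tracking is not claimed in that case.

## 5 Distributed average tracking with self-timed adaptive coupling strengths

Algorithm 1 uses $\lambda_2$, $N$ and $f_0$, and it can leave a bias when $A$ is not Hurwitz. This section removes both limitations for neutrally stable $A$.

A local feedback damps $\sigma$, but the couplings must then compensate the terms $Fr_i$, which can grow linearly in time. By Theorem 2, the resulting imbalance need not vanish with ordinary clocks. We will show that, on each edge, either the offset tends to zero or the coupling grows too slowly for the offset to matter. The second alternative rests on the following lemma.

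**Lemma 3.** Let $A$ be neutrally stable and the signals admissible. Let $a_1,\dots,a_N$ be scalar $C^1$ functions on $[1,\infty)$ with $a_k=O(1)$ and $\dot a_k=O(1/t)$, and put $\zeta(t)=t^{-1}\sum_ka_k(t)r_k(t)$. If $\int_1^\infty\|K\zeta\|\,dt/t<\infty$, then $K\zeta(t)\to0$.

**Proof.** Let $X$ be the invariant subspace of $A$ belonging to its eigenvalues on the imaginary axis. The stable components of the $r_k$ are bounded and contribute $O(1/t)$ to $\zeta$. We may therefore replace each $r_k$ by its component in $X$.

Let $0<\epsilon\le1$ and $t\le t'\le(1+\epsilon)t$. Neutral stability gives $r_k(t)=O(t)$ and $r_k(t')=e^{A(t'-t)}r_k(t)+O(\epsilon t)$. Also $a_k(t')/t'=a_k(t)/t+O(\epsilon/t)$. Hence, with a constant independent of $\epsilon$, $t$ and $t'$,

$$\|\zeta(t')-e^{A(t'-t)}\zeta(t)\|\le C\epsilon .\tag{17}$$

The functions $t\mapsto Ke^{At}z$, $z\in X$, form a finite-dimensional, translation-invariant space of trigonometric polynomials. On this space, the supremum norm over $R$ and the $L^1(0,1)$ norm are equivalent. Thus $\|Kz\|\le C\int_T^{T+1}\|Ke^{At}z\|\,dt$ for every $T$ and every $z\in X$.

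For $\epsilon t\ge1$, take $z=\zeta(t)$, average this inequality over $T=0,\dots,\lfloor\epsilon t\rfloor-1$, and use (17). This gives

$$\|K\zeta(t)\|\le\frac{C}{\epsilon t}\int_t^{(1+\epsilon)t}\|K\zeta\|\,dt'+C\epsilon\le\frac{2C}{\epsilon}\int_t^\infty\|K\zeta\|\,\frac{dt'}{t'}+C\epsilon .$$

Let $t\to\infty$ and then $\epsilon\to0$. ∎

**Algorithm 2.** The adaptive algorithm is (4) with the following choices.

1. Take $K$ from (3), and set $F=K$.
2. Run (13) with $\delta(\tau)=\tau^{-\varphi}$, where $\varphi>0$, from arbitrary positive initial values.
3. Set $v_{ij}=\alpha_{ij}\omega_{ij}$, with the coupling strengths $\alpha_{ij}=\tau_{ij}^{1+\varphi}$.

No parameter depends on $\mathcal G$, $N$ or $f_0$.

**Theorem 4.** Under Assumptions 1 and 2, let $A$ be neutrally stable. For every $f_0>0$, all admissible signals, all $s_i(0)$ and all $\tau_{ij}(0)>0$, Algorithm 2 gives

$$\lim_{t\to\infty}\Big\|x_i(t)-\frac1N\sum_{k=1}^Nr_k(t)\Big\|=0,\qquad i=1,\dots,N .$$

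Moreover, $\xi(t)=O(t^{-\varphi})$, and the controls $u_i$ are continuous and bounded.

**Proof.** By Lemma 2, the clocks increase and grow at most linearly. The remaining equations are linear with locally bounded coefficients, so the solution is global. Below, $t\ge1$, and the constants may depend on the initial data.

*Step 1: the consensus error.* Each ratio $\tau_{ij}/t$ stays in a compact subset of $(0,\infty)$ and has derivative $O(1/t)$. By the mean value theorem and (14),

$$|\alpha_{ij}-\alpha_{ji}|\le Ct^{\varphi}|\Delta_{ij}|=O(t^\varphi).\tag{18}$$

Let $\mathcal L(t)$ be the Laplacian of $\mathcal G$ with the symmetric weights $(\alpha_{ij}+\alpha_{ji})/(2t^{1+\varphi})$. Its positive eigenvalues are bounded above and away from zero, and $\dot{\mathcal L}=O(1/t)$. Its pseudoinverse is $\mathcal L^\dagger=(\mathcal L+I-M)^{-1}-(I-M)$, which is therefore bounded with derivative $O(1/t)$.

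Put $y_i=K\xi_i$, and define

$$y^\circ=t^{-1-\varphi}(\mathcal L^\dagger\otimes K)\,r,\qquad \tilde y=y-y^\circ .$$

Since $r$ and $\dot r$ are $O(t)$, both $y^\circ$ and $\dot y^\circ$ are $O(t^{-\varphi})$. From $s=x-r$, (18) and $\mathcal L\mathcal L^\dagger=M$,

$$\begin{aligned}(M\otimes I)u&=y-(M\otimes K)r+t^{1+\varphi}(\mathcal L\otimes I)y+O(t^\varphi\|y\|)\\&=t^{1+\varphi}(\mathcal L\otimes I)\tilde y+O(1+t^\varphi\|\tilde y\|).\end{aligned}\tag{19}$$

Substituting this into $\dot y=(I\otimes KA)\xi-(M\otimes G)(u+f)$ gives

$$\dot{\tilde y}=-t^{1+\varphi}(\mathcal L\otimes G)\tilde y+O(1+t^\varphi\|\tilde y\|+\|\xi\|).$$

The blocks of $\tilde y$ sum to zero, and $\mathcal L\otimes G$ is uniformly positive definite on such vectors. Hence, for large $t$ and $\tilde y\ne0$,

$$\frac d{dt}\|\tilde y\|\le-c\,t^{1+\varphi}\|\tilde y\|+C(1+\|\xi\|).\tag{20}$$

Lemma 1(a), applied to each $\xi_i$, gives $\|\xi(t)\|\le C(1+\max_{[1,t]}\|\tilde y\|)$. The right side of (20) is thus negative at every sufficiently late time at which $\|\tilde y\|$ is at least $1$ and equals its running maximum. So $\tilde y$ and $\xi$ are bounded.

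Now $Y=t^{1+\varphi}\|\tilde y\|$ satisfies $\dot Y\le t^{1+\varphi}(C-\frac c2Y)$ for large $t$ whenever $Y>0$. Therefore

$$\tilde y=O(t^{-1-\varphi}),\qquad y=O(t^{-\varphi}).\tag{21}$$

Lemma 1(a) then gives $\xi=O(t^{-\varphi})$.

*Step 2: the imbalance.* Fix an edge $\{i,j\}$. By (21), $t^\varphi\omega_{ij}$ is bounded. By (18),

$$\|v_{ij}+v_{ji}\|\le C\,|\Delta_{ij}|\;t^\varphi\|\omega_{ij}\| .\tag{22}$$

By (14), $|\Delta_{ij}|$ is nonincreasing. If its limit is zero, the right side of (22) tends to zero.

Suppose that its limit is positive. Since $\tau_{ij}^\varphi\|\omega_{ij}\|$ and $\tau_{ji}^\varphi\|\omega_{ij}\|$ are bounded, the mean value theorem gives

$$\|h_{ij}+h_{ji}\|=\frac{|\tau_{ij}^\varphi-\tau_{ji}^\varphi|\,\|\omega_{ij}\|}{(1+\tau_{ij}^\varphi\|\omega_{ij}\|)(1+\tau_{ji}^\varphi\|\omega_{ij}\|)}\ge c\,t^{\varphi-1}\|\omega_{ij}\| .$$

Hence (14) implies $\int_1^\infty t^\varphi\|\omega_{ij}\|\,dt/t<\infty$. On the other hand, (21) and the definition of $y^\circ$ give

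$$t^\varphi\omega_{ij}=K\zeta+O(1/t),\qquad \zeta=\frac1t\sum_k\big(\mathcal L^\dagger_{ik}-\mathcal L^\dagger_{jk}\big)r_k .$$

Lemma 3 applies and yields $t^\varphi\omega_{ij}\to0$. So the right side of (22) tends to zero in this case too.

*Step 3: the average.* Step 2 shows that $d\to0$. Since $A+BK$ is Hurwitz, (5) gives $\sigma\to0$, and hence $e\to0$. Finally, $(M\otimes I)u$ is bounded by (19) and (21), and $\sum_iu_i=K\sigma+d\to0$. Thus $u$ is bounded. ∎

**Remark 4.** The term $-\rho\|h_{ij}\|$ cannot be dropped. For two integrators and $\rho=0$, Algorithm 2 is the coupling (6) with $H(z,t)=[t]_+^{1+\varphi}z$ and $\mu=1$. By Theorem 2, it then fails for some signals whenever $\tau_{12}(0)\ne\tau_{21}(0)$. By Theorem 4, every $\rho\in(0,1)$ makes it exact.

**Remark 5.** Although the controls are bounded, the strengths $\alpha_{ij}$ tend to infinity, as does the slope of the shrinking layer in [1]. With noisy measurements this growth would have to be stopped, at the cost of exactness.

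## 6 An example

The following example can be solved in closed form. Take $N=2$, $A=0$, $B=Q=1$ and $r_1=-r_2=t+\frac12$, so that $f_0=1$ and the true average is zero. In Algorithm 1, let

$$\varepsilon=\varphi=1,\quad c_1=\frac{2-\rho}{4},\quad c_2=2,\quad s_i(0)=0,\quad \tau_{12}(0)=-\tau_{21}(0)=\frac\eta2>0 .$$

We also allow $\rho=0$, which gives the static algorithm of [1] with an uncorrected offset $\eta$. The gains satisfy the conditions of both [1] and Algorithm 1.

Write $\Delta=\Delta_{12}$. The solution is

$$x_1-x_2=e^{-(1-\rho/2)t},\qquad \tau_{12}+\tau_{21}=(2-\rho)t,\qquad \sinh\frac{\Delta(t)}4=e^{-\rho t/4}\sinh\frac\eta4 .$$

To verify it, note that along this trajectory $|h_{12}|+|h_{21}|=1$ and $|h_{12}|-|h_{21}|=\tanh(\Delta/4)$. It follows that $\dot\sigma=-2\tanh(\Delta/4)$, and so

$$\frac{x_1+x_2}{2}=\begin{cases}-t\tanh(\eta/4),&\rho=0,\\[2pt]-(\eta-\Delta(t))/\rho,&0<\rho<1 .\end{cases}$$

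With ordinary clocks, the agents agree exponentially fast on a value that drifts linearly away from the average. With the clocks (13), the error tends to $-\eta/\rho$, so (15) and (16) hold with equality. Under Algorithm 2, the error for the same signals tends to zero by Theorem 4.

## 7 Conclusions

For monotone memoryless couplings without local feedback, any clock offset rules out a guarantee of integrable tracking error, and it rules out exact tracking when $A$ is not Hurwitz. For two integrators, a stabilizing linear local feedback does not restore exactness. One load-dependent clock at each end of each edge removes the need for a synchronization protocol when $A$ is neutrally stable: with exact measurements and equal nominal rates, Algorithm 2 tracks the average exactly from arbitrary initial states.

Three questions remain open. The first is whether Theorem 4 extends to signals that grow faster than linearly, such as those of double integrators. The second is whether exactness can be kept under unequal clock rates. The third is how far the monotonicity assumed in Theorems 1 and 2 can be relaxed.
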